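# Sharp Random-Feature Thresholds for Catastrophic Forgetting in Two-layer Cubic Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Liu (2025) explain catastrophic forgetting (CF) in a two-layer cubic CNN by a *random feature*: the feature that solved the first task reappears in the second with a sign unrelated to the label. They prove CF when its relative strength $\alpha$ is a constant, and argue informally that CF disappears when $\alpha=o(1)$. We determine how far $\alpha$ can be lowered. We work in their model as the initialization scale $\sigma_0$ tends to zero, with polynomially small $\alpha$, polynomially many samples, a weak general feature, a vanishing learning rate, and subpolynomial width, noise and stopping levels. Away from phase boundaries, the probability of CF tends to $0$, $1/2$ or $1$. Gradient descent can forget with probability tending to one down to $\alpha\approx\sigma_0^{1/10}$, and minibatch SGD down to $\sigma_0^{1/8}$. Forgetting with probability $1/2$ persists down to $\sigma_0^{1/4}$. None of these exponents can be improved in this setting. We also find the limit law at the onset of CF, which for minibatch noise is that of a three-dimensional Bessel process.

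## 1. Introduction

A model trained on a sequence of tasks often loses its accuracy on the earlier ones. Much of the theory of this phenomenon concerns linear or kernel models, in which features do not change. Li, Wang and Liu (2025), henceforth LWL, give an analysis in which features are learned and then lost. In their two-task model, CF occurs when the feature shared by the tasks is weak and the first task's feature returns in the second task as a strong random feature.

How strong must the random feature be? Theorem 5.4 of LWL requires it to be comparable to the task-specific feature. Their Section 4.2 argues that a random feature of lower order is harmless, which would make the theorem optimal.

We show that the true thresholds are powers of the initialization scale $\sigma_0$. The network spends a long time on a plateau before it learns the second task, and a faint random feature acts on the old weight throughout that time. It does so through the mean gradient, the imbalance of the training set, and minibatch noise. These three effects have different thresholds.

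Our contributions, all under Condition 3.3, are as follows:

- We identify three explicit numbers whose relative sizes decide whether the probability of CF tends to $0$, $1/2$ or $1$ (Theorem 5.1). In the middle phase, the sign of a chance correlation in the second training set determines the outcome.
- We derive the limit law of the old weight at the onset of CF (Theorem 5.2). It yields a threshold with an exact constant for gradient descent (GD) on large samples, and an exact probability of CF for SGD.
- We show that the constant strength in LWL's theorem can be lowered to $\sigma_0^{p}$ for every $p<1/10$, given enough samples, and for no $p>1/10$. The corresponding exponent is $1/8$ for SGD, and $1/4$ if CF need only have nonvanishing probability (Corollary 5.4).

## 2. Related Works

**Theory of Catastrophic Forgetting.** The closest work is LWL, whose model we adopt. Our results contradict their informal claim about weak random features, but not their formal theorems. Ding et al. (2026) study replay in a cubic CNN. There, forgetting is caused by a low signal-to-noise ratio, and the data contain no random feature. Other analyses treat linear regression (Evron et al., 2022), wide networks (Taheri et al., 2025), and repeated tasks in homogeneous networks (Schliserman et al., 2026). Graldi et al. (2025) find that stronger feature learning can increase forgetting, in agreement with the role of $\sigma_0$ here. To our knowledge, no earlier work locates the threshold for the random feature.

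**Feature Learning and Gradient Noise.** The multi-view model, and the observation that a channel leading at initialization takes the whole feature, come from Allen-Zhu and Li (2023). Multiplicative gradient noise is known to shrink weights (HaoChen et al., 2021; Chen et al., 2023). Beneventano et al. (2024) show that SGD shrinks weights on irrelevant inputs in linear networks, at a rate governed by the ratio of learning rate to batch size. Our minibatch mechanism is an instance of this effect. The one-dimensional criterion of Chen et al. concerns a noise variance that vanishes quadratically at zero. Here it vanishes to fourth order, and we need the law of the weight at the end of the plateau.

## 3. Preliminaries

**Data.** Let $e_1,e_2,e_{\rm rob}\in\mathbb R^d$ be orthonormal, and let $\Pi$ project onto their orthogonal complement. We normalize the task-specific strength to $\alpha_u=1$ and write $\alpha=\alpha_\zeta$.

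**Definition 3.1** (LWL). To draw an example $(\mathbf x,y)$ of task $\tau\in\{1,2\}$, take independent uniform signs $y,\epsilon$. The patches of $\mathbf x$ are
$$y\,e_\tau,\qquad y\,\alpha_v e_{\rm rob},\qquad \epsilon\,\alpha\,e_{3-\tau},$$
together with $P\ge1$ independent noise patches $\xi\sim\mathcal N(0,\sigma_\xi^2d^{-1}\Pi)$. The three displayed patches are the task-specific, general and random features.

The two tasks have independent training sets of $n$ examples each. Put $s_i=y_i\epsilon_i$. The *imbalance* of the second training set is $\delta=n^{-1}\sum_i s_i$.

**Model.** The network is
$$F(\mathbf x)=\sum_{c=1}^C\sum_j\langle w_c,\mathbf x_j\rangle^3,$$
with independent initial weights $w_c\sim\mathcal N(0,\sigma_0^2I_d)$.

**Training Process.** Stage $\tau$ trains on the logistic loss of task $\tau$ with learning rate $\eta$. Each step averages the gradient over $B$ indices drawn uniformly with replacement. We write $B=\infty$ for full-batch GD, the algorithm analyzed by LWL.

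Stage $\tau$ stops when $\max_c\langle w_c,e_\tau\rangle\ge m_\tau$, and outputs $F^{(\tau)}$. The second stage starts from the weights of $F^{(1)}$. LWL mark the end of learning in the same way, with a constant level in their Section 4 and a level of order $C^{-1/3}$ in their proofs. Both choices are allowed below. We write $m=m_2$.

**Definition 3.2.** Let $\mathrm{err}_\tau$ denote test error on task $\tau$. A run is *successful* if both stages stop and $\mathrm{err}_\tau(F^{(\tau)})\le1/d$ for $\tau=1,2$. A successful run *forgets* if $\mathrm{err}_1(F^{(2)})\ge 1/2-1/d$, and *retains* if $\mathrm{err}_1(F^{(2)})\le1/d$. Let $p_{\rm CF}$ be the probability of forgetting, taken over data, initialization and batches.

**Condition 3.3.** We let $\sigma_0\to0$, with all other parameters depending on $\sigma_0$. For some constant $\kappa\in(0,1/2]$:

1. $0<\alpha\le\sigma_0^\kappa$ and $0\le\alpha_v\le1/2$.
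2. $n\ge\sigma_0^{-\kappa}$, $nP\le\sqrt d$ and $C\to\infty$.
3. Each of $C,P,\sigma_\xi,\log d,m_1^{\pm1},m_2^{\pm1}$ is at most $\sigma_0^{-o(1)}$.
4. $\eta\to0$. The batch size is arbitrary.

*Remark* 3.4. For any constants $p,q>0$, take
$$\alpha=\sigma_0^p,\quad n=\lceil\sigma_0^{-q}\rceil,\quad d=n^3,\quad C=\lceil\log d\rceil,\quad \sigma_\xi=\eta^{-1}=\log d,$$
with $P=m_1=m_2=1$ and $\alpha_v=0$. These parameters satisfy both Condition 3.3 and Condition 3.6 of LWL.

## 4. Theoretical Insights in the Learning Process

This section is informal, and the proofs do not rely on it.

### 4.1. The Second Stage Begins with a Long Plateau

One channel dominates each task feature. Call its weight $a$ for $e_1$ and $b$ for $e_2$. The margins on the two tasks are approximately
$$a^3+s\alpha^3b^3\qquad\text{and}\qquad b^3+s\alpha^3a^3,$$
where $s=y\epsilon$. Training ends with $b\approx m$. The first task is therefore forgotten when
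$$Y:=\alpha m/a$$
ends above $1$.

At the start of the second stage, $1/b$ is close to
$$\bar L=\frac1{\sigma_0\sqrt{2\log C}}.$$
It decreases by about $3\eta/2$ per step, so the plateau lasts about $2\bar L/(3\eta)$ steps.

### 4.2. Three Mechanisms Act on the Old Weight

Define
$$S=\frac{m\alpha^4\bar L}{\sqrt n},\qquad G=\frac{m^4\alpha^{10}\bar L}{2},\qquad N=\frac{3m^2\alpha^8\bar L\,\eta}{2B}.\tag{1}$$
These measure sampling imbalance, mean gradient and minibatch noise. Rescale the plateau to $r\in[0,1]$ and put $Z=\sqrt n\,\delta$. Expanding the update of $1/a$ to second order suggests
$$dY=\Big(-SZ+\frac G{Y^3}+\frac NY\Big)dr+\sqrt N\,dW,\qquad Y(0)\approx0,\tag{2}$$
where $W$ is a Brownian motion.

The terms in $G$ and $N$ push $Y$ upward. The imbalance pushes in either direction. When $\delta>0$, the old feature is slightly predictive on the new training set, and this can protect it.

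The informal argument of LWL observes that the coefficient in the update of $a$ is small when $\alpha=o(1)$. However, updates are also proportional to the square of the weight. The old weight starts near $1$ and the new weight near $\sigma_0$, so a small coefficient does not make the old weight the slower of the two.

## 5. Main Results

Condition 3.3 is assumed throughout, and $S,G,N$ are given by (1). The proofs are in Appendix E.

**Theorem 5.1** (Three phases). *With probability tending to one, the run is successful. Moreover:*

1. *If $S+G+N\to0$, the run retains with probability tending to one.*
2. *If $S\to\infty$ and $G+N=o(S)$, then $p_{\rm CF}\to1/2$. With probability tending to one, the run forgets if $\delta<0$ and retains if $\delta>0$.*
3. *If $G+N\to\infty$ and $S=o(G+N)$, then $p_{\rm CF}\to1$.*

The next theorem describes the onset of forgetting. Let $Z$ be standard normal and independent of $W$. Let $\mathsf Y$ be the solution of (2) started at zero with coefficients $S_0,G_0,N_0$. Its construction, including the degenerate cases, is given in Lemma A.3.

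**Theorem 5.2** (Critical window). *Suppose $(S,G,N)\to(S_0,G_0,N_0)\in[0,\infty)^3$. At the end of the second stage,*
$$\frac{\alpha m}{\max_c\langle w_c,e_1\rangle}\ \Longrightarrow\ \mathsf Y(1).$$
*Every limit point of $p_{\rm CF}$ lies between $\mathbb P(\mathsf Y(1)>1)$ and $\mathbb P(\mathsf Y(1)\ge1)$. In particular:*

1. *If $S_0=N_0=0$, then $p_{\rm CF}\to0$ for $G_0<1/4$ and $p_{\rm CF}\to1$ for $G_0>1/4$.*
2. *If $G_0=N_0=0<S_0$, then $p_{\rm CF}\to\mathbb P(Z>1/S_0)$.*
3. *If $S_0=G_0=0<N_0$, then $p_{\rm CF}\to\mathbb P(\chi_3^2>1/N_0)$.*

**Corollary 5.3** (Phase diagram). *Let $\alpha=\sigma_0^{p+o(1)}$ and $n=\sigma_0^{-q+o(1)}$ with $p,q>0$. The limit of $p_{\rm CF}$ is as follows.*

| Limit | Full-batch GD | SGD with $B/\eta=\sigma_0^{-o(1)}$ |
|---|---|---|
| $1$ | $p<\min\{\frac1{10},\frac q{12}\}$ | $p<\min\{\frac18,\frac q8\}$ |
| $\frac12$ | $\frac q{12}<p<\frac{2-q}8$ | $\frac q8<p<\frac{2-q}8$ |
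| $0$ | $p>\max\{\frac1{10},\frac{2-q}8\}$ | $p>\max\{\frac18,\frac{2-q}8\}$ |

**Corollary 5.4** (Limits of improvement). *Let $\alpha=\sigma_0^{p+o(1)}$ with $p>0$. For all admissible values of the other parameters:*

1. *If $p>1/10$ and $B=\infty$, then $\limsup p_{\rm CF}\le1/2$.*
2. *If $p>1/8$, then $\limsup p_{\rm CF}\le1/2$.*
3. *If $p>1/4$, then $p_{\rm CF}\to0$.*

*Each exponent is optimal. For every smaller positive $p$, there are parameters as in Remark 3.4 for which $p_{\rm CF}$ tends to $1$ with GD, to $1$ with SGD, and to $1/2$, respectively.*

**Corollary 5.5** (Exact threshold for GD). *Let $B=\infty$, let $m$ be fixed, and suppose $n/\bar L^{6/5}\to\infty$. Put*
$$\alpha^\star=\Big(\frac{\sigma_0\sqrt{2\log C}}{2m^4}\Big)^{1/10}.$$
*For fixed $\varepsilon>0$, we have $p_{\rm CF}\to1$ if $\alpha\ge(1+\varepsilon)\alpha^\star$, and $p_{\rm CF}\to0$ if $\alpha\le(1-\varepsilon)\alpha^\star$.*

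*Remark* 5.6. More data can make forgetting more likely. For GD with $p<1/10$, raising $q$ past $12p$ moves the limit of $p_{\rm CF}$ from $1/2$ to $1$. The level $m_1$ does not appear in (1), so training the first task further, within Condition 3.3, gives no protection.

*Remark* 5.7. A tenth root is easily mistaken for a constant. With $C=10$ and $m=1$, the formula for $\alpha^\star$ gives about $0.64$ at $\sigma_0=10^{-2}$ and $0.40$ at $\sigma_0=10^{-4}$.

## 6. Conclusion

In the model of LWL, a polynomially weak random feature suffices for catastrophic forgetting. Under Condition 3.3, the exponents $1/10$, $1/8$ and $1/4$ mark how weak it can be, and they arise from the mean gradient, minibatch noise and sampling imbalance. We have not treated strengths $\alpha=\sigma_0^{o(1)}$, stopping levels outside Condition 3.3, or the boundary $S\asymp G+N\to\infty$ between the two forgetting phases.

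## A. Useful Lemmas

Throughout the appendices, $\sigma_0$ is sufficiently small. Let $\Gamma=\sigma_0^{-o(1)}$ be the maximum of $\log(1/\sigma_0)$ and the quantities in item 3 of Condition 3.3. We write $\mathbb E_t$ for expectation given everything before the batch of step $t$, and $\mu_\pm=\max(\pm\mu,0)$.

**Lemma A.1.** *Let $x\ne0$ and $x^+=x+\ell x^2$, with $|\ell x|\le1/2$. Then $x^+$ has the sign of $x$, and $|1/x^+-1/x|\le2|\ell|$. Suppose also that $0\le\ell\le1$. If $x<0$, then $|x^+|\le|x|$. If $x>0$, then*
$$0\le 1/x^+-1/x+\ell\le\log(x^+/x).$$

*Proof.* Use $1/x^+-1/x=-\ell/(1+\ell x)$ and $u/(1+u)\le\log(1+u)$ for $u\ge0$. ∎

**Lemma A.2.** *Let $J_t\in[0,1]$ be determined after step $t$. With probability at least $1-e^{-\Gamma}$, simultaneously for all $t$,*
$$\sum_{j<t}J_j\le2\sum_{j<t}\mathbb E_jJ_j+\Gamma.\tag{3}$$

*Proof.* Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\sum_{j<t}(J_j-2\mathbb E_jJ_j)$ is a supermartingale. Apply the maximal inequality. ∎

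The next lemma handles the singularity in (2). It uses the standard monotonicity argument for singular drifts (compare Cépa and Lépingle, 1997). Fix $\mu_0\in\mathbb R$ and $\lambda_0,\theta_0\ge0$, and put
$$\beta_0(y)=\lambda_0y^{-3}+\theta_0y^{-1},\qquad f(r)=\sqrt{\theta_0}\,W(r)-\mu_0r.$$
Call a positive function $y$ on $[0,r_1]$, where $r_1\le2$, an *$\varepsilon$-solution* if some integrable $\tilde\beta$ satisfies

- $|y(r)-f(r)-\int_0^r\tilde\beta|\le\varepsilon$ for all $r$;
- $\tilde\beta\ge\beta_0(y\vee\varepsilon)-\varepsilon$ almost everywhere;
- $\tilde\beta\le\beta_0(y)+\varepsilon$ almost everywhere on $\{y\ge\varepsilon\}$.

**Lemma A.3.** *Let $\mathsf Y_\iota$ solve*
$$d\mathsf Y_\iota=df+\big(\beta_0(\mathsf Y_\iota)+\iota\mathsf Y_\iota^{-3}\big)dr,\qquad \mathsf Y_\iota(0)=\iota.$$
*Almost surely, as $\iota=1/j\to0$, these processes converge uniformly on $[0,2]$ to a continuous process $\mathsf Y$. Every $\varepsilon$-solution is within $9\varepsilon$ of $\mathsf Y$. Furthermore:*

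1. *If $\mu_0=\theta_0=0$, then $\mathsf Y(1)=(4\lambda_0)^{1/4}$.*
2. *If $\lambda_0=\theta_0=0$, then $\mathsf Y(1)=(\mu_0)_-$.*
3. *If $\mu_0=\lambda_0=0$, then $\mathsf Y(1)^2$ has the law of $\theta_0\chi_3^2$.*

*Proof.* Take two $\varepsilon$-solutions and set $I(r)=\int_0^r(\tilde\beta_1-\tilde\beta_2)$. Then $|y_1-y_2-I|\le2\varepsilon$. Wherever $I>3\varepsilon$, we have $y_1>y_2+\varepsilon$. Since $\beta_0$ is nonincreasing, almost everywhere on this set
$$I'\le\beta_0(y_1)-\beta_0(y_2\vee\varepsilon)+2\varepsilon\le2\varepsilon.$$
Thus $I\le7\varepsilon$. By symmetry, $|y_1-y_2|\le9\varepsilon$.

The process $\mathsf Y_\iota$ exists for all times and stays positive. For $\theta_0=0$, this holds because the drift is positive near zero and bounded at infinity. For $\theta_0>0$, the scale density is at least a constant times $y^{-2}$ near zero, so zero is not reached (Karatzas and Shreve, 1991, Section 5.5). If $\iota\le\varepsilon^4\le1$, then $\mathsf Y_\iota$ is an $\varepsilon$-solution. The comparison above proves both convergence and the approximation claim.

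In case 1, $\mathsf Y_\iota(r)^4=\iota^4+4(\lambda_0+\iota)r$.

In case 2, $\mathsf Y_\iota(r)\ge(\mu_0)_-r$. Its derivative is at most $(\mu_0)_-+\iota^{1/4}$ whenever it exceeds $\iota^{1/4}$, which gives the matching upper bound.

In case 3 with $\theta_0>0$, consider the solution of $dy=\sqrt{\theta_0}\,dW+\theta_0y^{-1}dr$ started at $\varepsilon$. It is an $\varepsilon$-solution. It is also $\sqrt{\theta_0}$ times a three-dimensional Bessel process, that is, the norm of a Brownian motion in $\mathbb R^3$. Let $\varepsilon\to0$. ∎

In Theorem 5.2, the process $\mathsf Y$ is this one, with $(\mu_0,\lambda_0,\theta_0)=(S_0Z,G_0,N_0)$.

## B. Update Rule for Each Component

Let $g(z)=1/(1+e^z)$ and $g_i=g(y_iF(\mathbf x_i))$. Let $\pi_i$ be the fraction of the batch equal to $i$, with $\pi_i=1/n$ for GD. At each step, put
$$J_i=3\eta\pi_ig_i,\qquad h=\sum_iJ_i,\qquad k=\sum_is_iJ_i.$$
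Then $|k|\le h\le3\eta\le1$. By orthogonality, each feature coordinate $x=\langle w_c,e\rangle$ in stage $\tau$ obeys
$$x^+=x+\ell x^2,\qquad \ell=\begin{cases}h,&e=e_\tau,\\ \alpha_v^3h,&e=e_{\rm rob},\\ \alpha^3k,&e=e_{3-\tau}.\end{cases}\tag{4}$$
The remaining component obeys
$$\Pi w_c^+=\Pi w_c+\sum_iJ_iy_i\sum_{j=1}^P\langle w_c,\xi_{ij}\rangle^2\xi_{ij}.\tag{5}$$
The *clock* of a stage is $H_t=\sum_{j<t}h_j$, where $j$ counts the steps of that stage.

## C. Results at the Initialization

**Lemma C.1.** *The following event $\mathcal E$ has probability $1-o(1)$.*

1. *In each feature direction, the $C$ initial coordinates are nonzero, have absolute value at most $\sigma_0\Gamma$, and differ pairwise by at least $\sigma_0\Gamma^{-3}$. Their maximum is $(1+o(1))/\bar L$.*
2. *For all channels and all distinct noise patches $\xi,\xi'$ of the two training sets,*
$$\|\xi\|^2\le2\Gamma^2,\quad |\langle\xi,\xi'\rangle|\le\Gamma^3/\sqrt d,\quad |\langle w_c,\xi\rangle|\le\sigma_0\Gamma^2,\quad \|w_c\|\le2\sigma_0\sqrt d.$$
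3. *$|\delta|\le\Gamma/\sqrt n$.*

*Proof.* The gap condition fails with probability $O(C^2\Gamma^{-3})=o(1)$. The maximum of $C$ independent standard normals, divided by $\sqrt{2\log C}$, tends to one in probability. Each norm bound fails with probability $e^{-\Omega(d)}$. Given the bounds on $\|\xi\|$, each remaining inequality fails with probability at most $2e^{-\Gamma^2/4}$, by Gaussian or Hoeffding tails. There are $O(d\Gamma)$ inequalities and $\Gamma\ge\log d$, so a union bound finishes the proof. ∎

## D. Reduction to Two Coordinates

Let $c_\tau$ be the channel with the largest initial $e_\tau$-coordinate, and put
$$a=\langle w_{c_1},e_1\rangle,\qquad b=\langle w_{c_2},e_2\rangle.$$
The two channels may coincide. The *active* coordinate $x$ is $a$ in stage 1 and $b$ in stage 2. Let $L_\tau$ be $1/x$ at the start of stage $\tau$.

Call a time *regular* if the following have held up to and including that time:

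- **(R1)** Inequality (3) holds for the sequence $J_i$ of every training example.
- **(R2)** In stage 2, $\alpha a\le1/2$.

Given the past at the start of a stage, (R1) fails during that stage with probability at most $ne^{-\Gamma}\le d^{-1/2}$. Put $E=4\Gamma^{20}\sigma_0^3$.

**Lemma D.1.** *On $\mathcal E$, the following hold at every regular time of either stage.*

1. *We have $a,b>0$. Every feature coordinate other than $a$ and the active coordinate has absolute value at most $\sigma_0\Gamma^6$. Also, $|\langle w_c,\xi\rangle|\le2\sigma_0\Gamma^2$ for all training noise, and $\|\Pi w_c\|\le3\sigma_0\sqrt d$.*
2. *We have $L_\tau=(1+o(1))\bar L$, $x_t\le(1+O(\eta))m_\tau$, and*
$$L_\tau-H_t\le1/x_t\le L_\tau-H_t+2\Gamma.\tag{6}$$
3. *Up to an error of at most $E$, the training margins equal $a^3$ in stage 1 and $b^3+s_i\alpha^3a^3$ in stage 2.*

*Moreover, a stage in which all times are regular stops, and it does so with $x=(1+O(\eta))m_\tau$.*

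*Proof.* Item 3 follows from item 1, since a margin has at most $C(P+3)\le4\Gamma^2$ terms. We prove items 1 and 2 by induction. Suppose they hold through time $t$, the stage has not stopped, and time $t+1$ is regular.

*Step sizes.* All current margins are within $1$ of $x_t^3$. Since $|(\log g)'|\le1$, we have $g_i/g_j\le e^2$ for all $i,j$. Also,
$$h_tx_t\le3\eta\,x_t\,g(x_t^3-1)=O(\eta).$$
Hence $x_{t+1}\le(1+O(\eta))m_\tau$. Lemma A.1 applies to every update in (4). For $a$ in stage 2, this uses $\alpha^3a\le\alpha^2$.

*Clock.* Summing Lemma A.1 for the active coordinate gives (6) at time $t+1$, because $\log(2m_\tau L_\tau)\le2\Gamma$. Thus the clock of each stage is at most $L_\tau+2\Gamma\le2\bar L$, and the two clocks sum to at most $3\bar L$.

*Random-feature direction.* During a stage, the reciprocal of each coordinate in this direction changes by at most
$$4\alpha^3\bar L=o(\sigma_0^{-1}\Gamma^{-6}).\tag{7}$$
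Initially, in each feature direction, the reciprocal of any other positive coordinate exceeds that of the leader by at least $\sigma_0^{-1}\Gamma^{-5}$. By (7), stage 1 preserves at least half of this gap in direction $e_2$. It also changes each $e_2$-coordinate by a factor $1+o(1)$. In particular, $L_2=(1+o(1))\bar L$.

*Task direction.* Negative coordinates shrink in absolute value. The reciprocal of a positive nonleading coordinate decreases by at most $L_\tau+2\Gamma$. It therefore stays above
$$\tfrac12\sigma_0^{-1}\Gamma^{-5}-2\Gamma\ge\tfrac14\sigma_0^{-1}\Gamma^{-5}.$$
By (7), the nonleading $e_1$-coordinates remain bounded by $\sigma_0\Gamma^6$ during stage 2 as well.

*General feature.* Negative coordinates again shrink. The reciprocal of a positive coordinate stays above $(1-o(1))\bar L-3\alpha_v^3\bar L\ge\bar L/2$.

*Noise.* At each step, $\mathbb E_jJ_{i,j}=3\eta g_i/n\le e^2h_j/n$. By (R1), $\sum_jJ_{i,j}\le4e^2\bar L/n+\Gamma$. Equation (5) then bounds the total change in any $\langle w_c,\xi\rangle$ by
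$$4\sigma_0^2\Gamma^4\Big[2\Gamma^2\Big(\frac{4e^2\bar L}n+\Gamma\Big)+\frac{3\bar LP\Gamma^3}{\sqrt d}\Big]\le\Gamma^{O(1)}\sigma_0\Big(\frac1n+\sigma_0\Big)=o(\sigma_0).$$
It also bounds the total displacement of $\Pi w_c$ by $\sigma_0\Gamma^{O(1)}=o(\sigma_0\sqrt d)$. This closes the induction.

Before stopping, $h_t\ge3\eta g(m_\tau^3+1)>0$. The clock is bounded, so the stage stops. Only the active coordinate can reach $m_\tau$, since $\sigma_0\Gamma^6<m_\tau$. ∎

**Lemma D.2.** *On $\mathcal E$, at a regular time, the following hold with probability at least $1-1/d$ over a fresh example with $s=y\epsilon$. Up to an error of at most $E$, its margin is $a^3$ for task 1 in stage 1. In stage 2, it is $a^3+s\alpha^3b^3$ for task 1 and $b^3+s\alpha^3a^3$ for task 2.*

*Proof.* For a fresh noise patch, $\langle w_c,\xi\rangle$ is a centered normal with standard deviation at most $3\sigma_0\Gamma$. All these inner products are at most $3\sigma_0\Gamma^2$ in absolute value, except with probability $2\Gamma^2e^{-\Gamma^2/2}\le1/d$. Now use item 1 of Lemma D.1. ∎

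## E. Learning Dynamics in the Second Stage

Call the initialization, the two training sets and the first stage a *good past* if $\mathcal E$ holds and (R1) holds throughout stage 1. This has probability $1-o(1)$. Until the final proofs, we condition on an arbitrary sequence of good pasts. In one-step estimates, each $o(1)$ is bounded by a deterministic null sequence, uniformly in time and in the batches.

Write
$$L=L_2,\qquad R=\sigma_0^{-\kappa},\qquad \bar h=3\eta/2,\qquad \Delta=\bar h/L,\qquad U_t=\alpha a_t.$$
Let $t^*$ be the first time at which $H_t\ge L-R$. This marks the end of the plateau. Let $t^\circ$ be the first time at which (R1) fails or $U_t>\sigma_0^{\kappa/16}$. Put $\hat t=t^*\wedge t^\circ$.

**Lemma E.1.** *For $t<\hat t$, the stage has not stopped, $h_t=(1+o(1))\bar h$, and*
$$\mathbb E_tk_t=\bar h\big[(1+o(1))\delta-(1+o(1))U_t^3/2+O(\sigma_0^2)\big],\qquad \operatorname{Var}_tk_t=(1+o(1))\bar h^2/B.$$
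*Consequently $\hat t\le2/\Delta$, and $t^*\Delta=1+o(1)$ on $\{t^*<t^\circ\}$.*

*Proof.* By (6), $b_t<1/R<m$. Lemma D.1 gives
$$g_i=g(b_t^3+s_iU_t^3)+O(\sigma_0^2)=1/2+o(1).$$
This proves the estimate for $h_t$, and hence the claims about $\hat t$ and $t^*$. With $g_\pm=g(b_t^3\pm U_t^3)$,
$$\frac1n\sum_is_ig_i=\delta\,\frac{g_++g_-}2+\frac{g_+-g_-}2+O(\sigma_0^2).$$
The formula for the mean follows from $g(0)=1/2$ and $g'(0)=-1/4$. For one uniformly drawn index, the variance of $s_ig_i$ is $1/4+o(1)$. Averaging $B$ independent draws gives the variance formula. For GD the variance is zero. ∎

Set $Y_t=\alpha m/a_t$. Since $a_0\ge m_1$, we have $Y_0=o(1)$.

**Lemma E.2** (The plateau decides the outcome). *With probability $1-o(1)$, we have $t^*<t^\circ$, the run is successful, and at its end*
$$\max_c\langle w_c,e_1\rangle=(1+o(1))a_{t^*}.$$
*On this event, for each fixed $\varepsilon>0$, the run forgets if $Y_{t^*}\ge1+\varepsilon$ and retains if $Y_{t^*}\le1-\varepsilon$.*

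*Proof.* Fix an integer $j>16/\kappa$. By (4), $U_{t+1}=U_t(1+\alpha^2U_tk_t)$. For $t<\hat t$, Taylor expansion and Lemma E.1 give
$$\mathbb E_tU_{t+1}^j-U_t^j\le j\bar h\alpha^2U_t^{j+1}\big[2|\delta|-U_t^3/3+O(\sigma_0^2+\alpha^2)\big].$$
Since $|\delta|\le\Gamma\sigma_0^{\kappa/2}$, the right side is negative when $U_t\ge\sigma_0^{\kappa/8}$. Otherwise it is at most $\bar h\sigma_0^{j\kappa/8}$. Also $U_0\le\sigma_0^{\kappa/8}$. Summing over at most $2/\Delta$ steps yields
$$\mathbb EU_{\hat t}^j\le(1+2L)\sigma_0^{j\kappa/8}.$$
Markov's inequality gives $\mathbb P(U_{\hat t}>\sigma_0^{\kappa/16})\le3\sigma_0^{j\kappa/16-1}=o(1)$. Thus, with probability $1-o(1)$, (R1) holds throughout and $t^*<t^\circ$. We work on this event.

Suppose $t\ge t^*$ is regular and the stage continues. By (6), $H_{t+1}-H_{t^*}\le R+2\Gamma+1\le2R$. Lemma A.1 gives
$$|a_{t^*}/a_{t+1}-1|\le4\alpha^3Ra_{t^*}\le4\alpha^2R\le4\sigma_0^\kappa.$$
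Hence $t+1$ is regular. By induction and Lemma D.1, the stage stops with $a=(1+o(1))a_{t^*}$ and $b=(1+o(1))m$.

At that time $\alpha a\le2\sigma_0^{\kappa/16}=o(m)$. Lemma D.2, applied at the end of each stage, shows that the run is successful. Moreover,
$$1/a\le\Gamma+4\alpha^3\bar L\le\sigma_0^{\kappa-1}.$$
So $a$ is the largest $e_1$-coordinate, and $E=o(a^3)$. Outside a set of test probability $1/d$, the final task-1 margin is therefore
$$a^3\big[1+(1+o(1))\,s\,Y_{t^*}^3+o(1)\big].$$
It is positive if $Y_{t^*}\le1-\varepsilon$. If $Y_{t^*}\ge1+\varepsilon$, it has the sign of $s$, which is uniform. ∎

We now derive the discrete counterpart of (2). Define
$$\mu=m\alpha^4L\delta,\qquad \lambda=\tfrac12m^4\alpha^{10}L,\qquad \theta=m^2\alpha^8L\bar h/B,\qquad \beta(y)=\lambda y^{-3}+\theta y^{-1}.$$
These satisfy $(|\mu|+\lambda+\theta)\Delta=o(1)$. Write $\underline y=\min(y,1)$ and $D_t=1+|\mu|+\beta(Y_t)$.

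**Lemma E.3.** *For $t<\hat t$, we have $|Y_{t+1}-Y_t|=o(1)\underline Y_t$ and*
$$\mathbb E_tY_{t+1}-Y_t=\Delta\big[-\mu+\beta(Y_t)+o(1)D_t\big],\qquad \operatorname{Var}_tY_{t+1}=(1+o(1))\theta\Delta.\tag{8}$$
*For $V(y)=(1+y)^{-1/2}$ or $V(y)=y^4e^y$, with derivatives evaluated at $Y_t$,*
$$\mathbb E_tV(Y_{t+1})-V(Y_t)=\Delta\Big[V'\cdot\big(-\mu+\beta(Y_t)\big)+\frac\theta2V''+o(1)|V'|(D_t+\theta)\Big].\tag{9}$$

*Proof.* Put $\psi=m\alpha^4k_t$. Equation (4) becomes
$$Y_{t+1}=\frac{Y_t^2}{Y_t+\psi}=Y_t-\psi+\frac{\psi^2}{Y_t+\psi}.$$
Here $|\psi|\le m\alpha^4$ and $|\psi|/Y_t\le\alpha^2$, which proves the increment bound. Lemma E.1 gives
$$\mathbb E_t\psi=\Delta\big[(1+o(1))\mu-(1+o(1))\lambda Y_t^{-3}+o(1)\big],\qquad \operatorname{Var}_t\psi=(1+o(1))\theta\Delta.$$
Since $(\mathbb E_t\psi)^2/Y_t=o(1)|\mathbb E_t\psi|$, the mean in (8) follows.

The derivative of $Y_{t+1}$ with respect to $\psi$ is $-1+o(1)$ on the range of $\psi$. Writing each variance as half the mean squared difference of two independent copies proves the variance in (8).

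It follows that
$$\mathbb E_t(Y_{t+1}-Y_t)^2=\Delta\big[(1+o(1))\theta+o(1)\underline Y_tD_t\big].$$
Both test functions satisfy $|V^{(j)}(y')|=O(|V'(y)|\underline y^{\,1-j})$ for $j=2,3$ and $|y'-y|\le\underline y/2$. Taylor's formula with a third-order remainder, together with $\theta/\underline Y_t\le D_t+\theta$, gives (9). ∎

**Lemma E.4** (Contraction). *Let $V\ge0$ and $V(Y_0)=O(1)$. Let $\Lambda\to\infty$ with $\Lambda\Delta\to0$, and let $\varepsilon\ge0$. Suppose that for $t<\hat t$,*
$$\mathbb E_tV(Y_{t+1})\le(1-\Lambda\Delta)V(Y_t)+\varepsilon\Lambda\Delta.$$
*Then $\mathbb E[V(Y_{t^*});\,t^*<t^\circ]\le6\varepsilon+o(1)$.*

*Proof.* Put $Q_t=\exp\big(\Lambda(H_t-L+R)/(2L)\big)$. By Lemma E.1, for $t<\hat t$,
$$1+\tfrac38\Lambda\Delta\le Q_{t+1}/Q_t\le1+\Lambda\Delta.$$
The upper bound gives
$$\mathbb E_t[Q_{t+1}V(Y_{t+1})]\le Q_tV(Y_t)+2\varepsilon\Lambda\Delta Q_t.$$
The lower bound, with $Q_{\hat t}\le1+\Lambda\Delta$, gives $\sum_{t<\hat t}\Lambda\Delta Q_t\le\frac83Q_{\hat t}\le3$. Summing up to the bounded stopping time $\hat t$ yields
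$$\mathbb E[Q_{\hat t}V(Y_{\hat t})]\le Q_0V(Y_0)+6\varepsilon.$$
Finally, $Q_0\to0$ and $Q_{t^*}\ge1$. ∎

**Lemma E.5** (Outside the critical window).

1. *If $\Lambda_0:=\lambda+\theta+\mu_-\to\infty$ and $\mu_+=o(\Lambda_0)$, then $Y_{t^*}\to\infty$ in probability.*
2. *If $\mu\to\infty$ and $\lambda+\theta=o(\mu)$, then $Y_{t^*}\to0$ in probability.*

*Proof.* For the first claim, take $V=(1+y)^{-1/2}$. Then $V'/y+V''/2\le-|V'|/(4y)$, so the bracket in (9) is at most
$$-\tfrac18|V'|\big(\mu_-+\beta(Y_t)\big)+o(\Lambda_0).$$
Fix $K\ge1$ and put $\Lambda=\Lambda_0/(32K^4)$.

If $Y_t\le K$, then $\mu_-+\beta(Y_t)\ge\Lambda_0/K^3$ and $|V'|\ge V/(4K)$. The bracket is thus at most $-\Lambda V+o(\Lambda_0)$. If $Y_t>K$, the bracket is at most $o(\Lambda_0)$, and $V\le K^{-1/2}$.

In both cases the hypothesis of Lemma E.4 holds with $\varepsilon=K^{-1/2}+o(1)$. Since $K$ is arbitrary and $\mathbb P(t^*<t^\circ)\to1$, we get $V(Y_{t^*})\to0$ in probability.

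For the second claim, take $V=y^4e^y$. We have $V'\ge V$, and each of $V'$, $V'/y$, $V'/y^3$ and $V''$ is $O(1+V)$. The bracket in (9) is therefore at most $-\mu V+o(\mu)(1+V)$. Apply Lemma E.4 with $\Lambda=\mu/2$ and $\varepsilon=o(1)$. ∎

**Lemma E.6** (Inside the critical window). *If $(\mu,\lambda,\theta)$ has a finite limit $(\mu_0,\lambda_0,\theta_0)$, then $Y_{t^*}\Rightarrow\mathsf Y(1)$, with $\mathsf Y$ as in Lemma A.3.*

*Proof.* Let $M_t=\sum_{j<t}(Y_{j+1}-\mathbb E_jY_{j+1})$ for $t\le\hat t$. Continue $M$ after $\hat t$ with independent steps $\pm\sqrt{\theta\Delta}$.

We use the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) in the following form. Martingales with uniformly vanishing increments, whose predictable quadratic variations converge to $\theta_0r$, converge weakly to $\sqrt{\theta_0}\,W(r)$. By Lemma E.3, this applies to $M_{\lfloor r/\Delta\rfloor}$. By Skorokhod's representation theorem, we may take the convergence to be almost sure and uniform on $[0,2]$.

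Equation (8) gives, uniformly for $t\le\hat t$,
$$Y_t=M_t-\mu t\Delta+\sum_{j<t}\Delta(1+\omega_j)\beta(Y_j)+o(1),\qquad \max_j|\omega_j|=o(1).$$
Define $y(r)=Y_{\lfloor r/\Delta\rfloor}$, and let $\tilde\beta=(1+\omega_j)\beta(Y_j)$ on $[j\Delta,(j+1)\Delta)$. A partial step contributes only $o(1)$ to $\int\tilde\beta$, because for $j<\hat t$,
$$\Delta\beta(Y_j)=\tfrac12\bar hm\alpha^4U_j^3+\bar h^2m\alpha^6U_j/B=o(1).$$
For each fixed $\varepsilon>0$, the function $\beta$ is nonincreasing and converges to $\beta_0$ uniformly on $[\varepsilon,\infty)$. Hence $y$ is eventually an $\varepsilon$-solution on $[0,\hat t\Delta]$.

Lemma A.3 gives $Y_{\hat t}-\mathsf Y(\hat t\Delta)\to0$. With probability tending to one, $\hat t=t^*$ and $t^*\Delta=1+o(1)$. Continuity of $\mathsf Y$ completes the proof. ∎

**Proof of Theorems 5.1 and 5.2.** Success follows from Lemma E.2. By the central limit theorem, $\sqrt n\,\delta\Rightarrow Z$. Along any sequence $\sigma_0\to0$, use Skorokhod's representation to realize the pasts so that, almost surely, they are eventually good and $\sqrt n\,\delta\to Z\ne0$. Then
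$$\mu=(1+o(1))SZ,\qquad \lambda=(1+o(1))G,\qquad \theta=(1+o(1))N.$$
We apply the preceding lemmas conditionally and average by dominated convergence.

Lemmas E.6 and E.2 give the limit law and the probability bounds of Theorem 5.2. Its three special cases follow from Lemma A.3. The case $S_0=G_0=N_0=0$ has $\mathsf Y(1)=0$, which gives item 1 of Theorem 5.1.

For item 2, apply the first part of Lemma E.5 when $Z<0$ and the second when $Z>0$. For item 3, the first part applies for every $Z$. In each case, Lemma E.2 converts the limit of $Y_{t^*}$ into the stated outcome. ∎

**Proof of Corollaries 5.3–5.5.** Under the assumptions of Corollary 5.3,
$$S=\sigma_0^{4p+q/2-1+o(1)},\qquad G=\sigma_0^{10p-1+o(1)},\qquad N=(\eta/B)\,\sigma_0^{8p-1+o(1)}.$$
Comparing exponents in Theorem 5.1 gives the table.

In items 1 and 2 of Corollary 5.4, we have $G+N\to0$. Pass to a subsequence on which $S$ converges in $[0,\infty]$. Theorems 5.1 and 5.2 show that the limit of $p_{\rm CF}$ is at most $1/2$. In item 3, $S\to0$ as well, so Theorem 5.1 gives retention.

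For optimality, use Remark 3.4 and the table. Take $q=2$ and $B=\infty$ for item 1, and $q=2$ and $B=1$ for item 2. For item 3, take $B=\infty$ and $0<q<\min\{12p,\,2-8p\}$.

In Corollary 5.5, $N=0$ and $4G=(\alpha/\alpha^\star)^{10}$. Moreover,
$$S=O\big(G^{2/5}\bar L^{3/5}/\sqrt n\big)=o(G^{2/5}).$$
Along subsequences on which $G$ converges, apply item 1 of Theorem 5.2. Along those on which $G\to\infty$, apply item 3 of Theorem 5.1. ∎
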